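# Which Point-Based Properties Are Interval Properties? Deciding the Expressibility of CTL\* in HS

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the homogeneity assumption, Halpern and Shoham's interval temporal logic HS can replace CTL\* as a specification language for finite Kripke structures. Bozzelli, Molinari, Montanari, Peron, and Sala showed that some CTL\* properties are then lost, under both the state-based and the computation-tree-based semantics of HS.

In this paper, we determine which ones. A CTL\* formula is expressible in HS, under either semantics, if and only if it is *delay-insensitive*: on every finite structure, its truth value is the same whether the delays in a designated region are bounded by a large constant or may also be infinite. Deciding this is **2EXPTIME**-complete for CTL\* and **EXPTIME**-complete for CTL. When an equivalent HS formula exists, it can be computed. The same test decides whether a CTL\* formula is expressible in propositional dynamic logic (PDL), and whether it is first-order definable over unordered, finitely branching infinite trees. In particular, the common fragment of CTL\* and PDL is exactly HS with the computation-tree-based semantics.

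## 1 Introduction

Specifications for model checking are usually written in a *point-based* temporal logic, such as LTL, CTL, or CTL\* [9]. These logics evaluate formulas at states and quantify over the infinite computations of a Kripke structure.

*Interval* temporal logics evaluate formulas on finite stretches of computation instead. The reference formalism is Halpern and Shoham's logic HS [12]. Its model checking problem was introduced by Molinari et al. [16] and by Lomuscio and Michaliszyn [15]. As in [16], we assume *homogeneity* throughout: a proposition letter is true on an interval when it is true at all its states.

Bozzelli et al. [7] compared the two families under three semantics of HS. The trace-based variant is equivalent to LTL. The computation-tree-based variant, $\mathsf{HS_{ct}}$, is equivalent to *finitary* CTL\*, whose quantifiers range over finite paths. The state-based variant, $\mathsf{HS_{st}}$, is strictly stronger than $\mathsf{HS_{ct}}$. Neither of the last two can express $\forall\mathsf Fp$, because neither can tell a long path from the same path preceded by a loop.

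This comparison does not tell whether a *given* specification can be moved to the interval setting. For the trace-based semantics, that is the question of LTL-expressibility, answered by Clarke and Draghicescu [8]. For the two branching semantics, one has to decide whether quantification over infinite paths can be eliminated from a formula.

Finitary CTL\* with counting is equivalent to first-order logic (FO) over trees [3]. The question is therefore an instance of Thomas's FO-definability problem for tree languages, surveyed in [4]. Over infinite trees, effective characterizations are known for weak target logics such as EF [6], and for inputs that describe single paths. Benerecetti et al. [5] decide which LTL properties are expressible in CTL with past, and [23] studies variants of PDL on tree languages derived from word languages. To our knowledge, no published result decides FO-definability for all of CTL\*, or of CTL.

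**Our contribution.** We prove that the following conditions on a CTL\* formula are equivalent: expressibility in $\mathsf{HS_{st}}$, in $\mathsf{HS_{ct}}$, in finitary CTL\*, and in PDL, and delay-insensitivity (Theorem 6.1). The last condition generalizes the counterexample of [7]. Its long path may now be placed anywhere in a structure, have side branches, and be entered repeatedly. In this form, the counterexample is the only obstruction.

We also show that deciding these conditions is as hard as satisfiability and no harder: it is **2EXPTIME**-complete for CTL\* and **EXPTIME**-complete for CTL (Theorem 6.2). The same holds for FO-definability over unordered, finitely branching trees (Corollary 6.3). Expressibility in HS remains decidable for the automata-based extension ECTL\* of CTL\* (Corollary 6.4).

The proof has two parts. The first removes quantifiers over infinite paths one at a time and yields a PDL formula. The second shows that a property expressible in both CTL\* and PDL is expressible in finitary CTL\*.

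**Structure of the paper.** Section 2 introduces the logics and delay-insensitivity. Section 3 presents the test used by the decision procedure. Sections 4 and 5 contain the two parts of the proof, and Section 6 derives the main results. Section 7 lists open problems.

## 2 Preliminaries

We write $u\equiv_k v$ if the words $u$ and $v$ satisfy the same FO sentences of quantifier rank $k$. This relation has finite index and is preserved by finite and infinite concatenation. Its classes are LTL-definable [14].

### 2.1 Kripke structures and standard temporal logics

A *Kripke structure* $K$ over a finite set $AP$ of letters consists of a possibly infinite set $S$ of states, a left-total relation $\to$, a labelling of the states by subsets of $AP$, and an initial state $s_0$. A *trace* is a non-empty finite path. It is *initial* if it starts in $s_0$. The *computation tree* of $K$ is its unwinding from $s_0$.

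The path quantifiers of CTL\* are written $\exists$ and $\forall$. In finitary CTL\* they range over traces. By prefixing a universal quantifier, we may assume that all specifications are state formulas, evaluated at $s_0$. As in [7], two formulas are *equivalent* if they have the same finite models.

### 2.2 The interval temporal logic HS

HS formulas are built from letters by Boolean connectives and the modalities $\langle B\rangle,\langle E\rangle,\langle\overline B\rangle,\langle\overline E\rangle$. The other modalities are derived from these. Formulas are evaluated on traces, and a letter holds on a trace if it labels all its states. The four modalities select, respectively, a proper prefix, a proper suffix, a proper extension to the right, and a proper extension to the left.

We write $K\models_{\sf st}\psi$ if all initial traces of $K$ satisfy $\psi$. We write $K\models_{\sf ct}\psi$ if this is so in the computation tree of $K$.

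**Theorem 2.1** ([7]). *$\mathsf{HS_{ct}}$ and finitary CTL\* are effectively equivalent. They are subsumed by both $\mathsf{HS_{st}}$ and CTL\*.*

The next lemma shows that the extra power of $\mathsf{HS_{st}}$ does not help with our question.

**Lemma 2.2.** *If a property of finite Kripke structures depends only on the computation tree and is expressed by $\psi$ in $\mathsf{HS_{st}}$, then it is expressed by $\psi$ in $\mathsf{HS_{ct}}$.*

*Proof.* Given a finite $K$, it suffices to find a finite $K'$ with the same computation tree such that $K'\models_{\sf st}\psi$ iff $K\models_{\sf ct}\psi$.

A trace of the computation tree is a pair $(h,\rho)$, where $h\rho$ is an initial trace of $K$ and $\rho$ is non-empty. For each subformula $\theta$ of $\psi$, the words $h\#\rho$ such that $(h,\rho)$ satisfies $\theta$ form a regular language. This follows by induction, since each modality is given by a rational relation. Let $\sim$ be a congruence of finite index on $S^*$ such that replacing $h$ by an equivalent word does not affect membership in these languages.

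The states of $K'$ are the pairs $([h],s)$ such that $hs$ is an initial trace, labelled as $s$. The edges are $([h],s)\to([hs],s')$ for $s\to s'$, and the initial state is $([\varepsilon],s_0)$. Thus the traces of $K'$ are the pairs $([h],\rho)$.

By induction, $([h],\rho)$ satisfies $\theta$ iff $(h,\rho)$ does. Only $\langle\overline E\rangle\theta$ needs comment. A left extension of $([h],\rho)$ has the form $([g],\sigma\rho)$ with $g\sigma\sim h$. If it satisfies $\theta$, then $(g\sigma,\rho)$ satisfies $\langle\overline E\rangle\theta$, and hence so does $(h,\rho)$. ∎

### 2.3 Systems of automata

We work with the following form of ECTL\* [20]. A *system* $\Phi$ consists of an *output* and a non-empty sequence of Büchi automata, its *stages*. The states of the automata are called *locations*. Each transition carries a *test*, which is a Boolean combination of letters and of locations of earlier stages. The output is a Boolean combination of letters and locations.

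A *run* of a stage is a sequence $(x_0,q_0)(x_1,q_1)\cdots$ such that $x_i\to x_{i+1}$ and some transition from $q_i$ to $q_{i+1}$ has a test that holds at $x_i$. A location $q$ *holds* at $x$ if an infinite accepting run starts from $(x,q)$. The *type* of $x$ is the set of letters and locations that hold at $x$. We write $K\models\Phi$ if the output holds at $s_0$.

A stage is *finitary* if its only accepting location is a *sink*, whose only transition is a loop with test $\top$. A location of such a stage holds iff a finite run leads from it to the sink. The *depth* of a system is its number of non-finitary stages.

A property of states *has depth $d$* if a system of depth at most $d$ defines it. Such properties are closed under Boolean operations, as stages can be merged by disjoint union. Quantifying over the finite paths that satisfy a regular condition preserves depth. Quantifying over the infinite paths that satisfy an $\omega$-regular condition adds at most one. The properties of depth 0 are those of PDL [11] with one atomic program.

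**Proposition 2.3.**

1. *CTL\* formulas can be translated into systems in exponential time, and CTL formulas in polynomial time. Finitary CTL\* formulas can be translated into systems of depth 0.*
2. *Satisfiability of systems is in* **EXPTIME**, *and every satisfiable system has a finite model.*

Item 1 is the usual translation of path formulas into automata [21]. Item 2 holds because a system is an alternating parity tree automaton of polynomial size [10, 22]. In particular, equivalent systems also agree on infinite structures.

Fix a stage. The *profile* of a trace $x_0\cdots x_n$ records the pairs $(q,q')$ such that a run along the trace leads from $(x_0,q)$ to $(x_n,q')$, and whether such a run can visit an accepting location. It depends only on the tests true at $x_0,\dots,x_{n-1}$.

As in Büchi's complementation proof, profiles compose. Moreover, if an infinite path is cut into traces, their profiles determine the locations from which the path is accepted. We write $\mathrm{Acc}(e)$ for this set of locations when all the profiles equal $e$.

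### 2.4 Delay-insensitivity and some examples

We bound delays by budgets, in the manner of the explicit schedulers of [2].

**Definition 2.4.** A *delay structure* is a Kripke structure $K$ with sets $D\subseteq Z\subseteq S\setminus\{s_0\}$, such that every state of $D$ has a successor outside $Z$.

Given an ordered set of *budgets*, form the structure whose states are the pairs $(s,b)$, labelled as $s$. Put $(s,b)\to(s',b')$ if $s\to s'$ and

- $b'\le b$ whenever $s\in Z$;
- $b'<b$ whenever $s\in D$ and $s'\in Z$.

The initial state is $s_0$ with any budget. The structure $K^n$ uses the budgets $0,\dots,n$. The structure $K^{n,\infty}$ has in addition a greatest budget $\infty$, with the convention $\infty<\infty$.

Thus a computation chooses a budget each time it enters $Z$, and pays whenever it stays in $Z$ after a state of $D$. The budget of a state outside $Z$ is immaterial.

**Definition 2.5.** A formula or system is *delay-insensitive* if, for every finite delay structure $K$ and all sufficiently large $n$, it has the same truth value in $K^n$ and $K^{n,\infty}$.

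Consider a sender that retries until it succeeds. Its edges are $s_0\to z$, $z\to z$, $z\to t$, and $t\to t$, the letter $p$ labels only $t$, and $Z=D=\{z\}$. Then $\forall\mathsf Fp$ holds in $K^n$ and fails in $K^{n,\infty}$. This is essentially the counterexample of [7].

If we replace $t\to t$ by $t\to s_0$, the zone can be entered repeatedly. The resulting structure shows that $\forall\mathsf G\,\exists\mathsf F\,\exists\mathsf G\neg p$ is not delay-insensitive. On the other hand, $\forall\mathsf G\,\exists\mathsf F\,\forall\mathsf Fp$ is delay-insensitive, although it has a subformula that is not: it is equivalent to $\forall\mathsf G\,\exists\mathsf Fp$.

## 3 A test for delay-insensitivity

We first show that the condition is necessary.

**Lemma 3.1.** *Every system of depth 0 is delay-insensitive.*

*Proof.* Fix a finite delay structure. We prove the following by induction on $i$: there is an $m$ such that, in all the structures $K^n$ and $K^{n,\infty}$ with $n\ge m$, the locations of the first $i$ stages that hold at $(s,b)$ depend only on $s$ and $\min(b,m)$. For $i=0$, take $m=0$.

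Consider the next stage, with set of locations $Q$. Let $\hat K$ use the budgets $0,\dots,m$ with the convention $m<m$, and evaluate the tests in $\hat K$ as the inductive hypothesis prescribes. Capping budgets at $m$ maps runs to runs of $\hat K$. If a run of $\hat K$ reaches the sink, then one with the same start does so within $L=|S|(m+1)|Q|$ steps. Let $m'=m+L$ and $n\ge m'$.

Suppose $b\ge m'$. A run of $\hat K$ from $(s,m)$ with at most $L$ steps lifts to a run from $(s,b)$: if its budget after $j\ge1$ steps is $m$, replace it by $m'-j$. So $q$ holds at $(s,b)$ iff it holds at $(s,m)$ in $\hat K$.

Suppose $b<m'$. Then $q$ holds at $(s,b)$ iff some run with budgets below $m'$ either reaches the sink, or next moves to a state with budget at least $m'$ at which its location holds. Such a move starts outside $Z$, where any budget can be chosen. So the condition is the same in all the structures. ∎

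To obtain a test, we replace the finite budgets by a single symbol $\mathsf f$, with $\mathsf f<\mathsf f<\infty<\infty$. Let $K^-$ use the budget $\mathsf f$ only, and let $K^+$ use $\mathsf f$ and $\infty$. A path is *unfair* if it eventually stays in $Z\times\{\mathsf f\}$ and visits $D\times\{\mathsf f\}$ infinitely often.

*In $K^-$ and $K^+$, systems are always evaluated with runs along fair paths.* Every trace extends to a fair path, so finitary stages keep their meaning.

**Definition 3.2.** A delay structure is *redundant* for $\Phi$ if the following holds in each of $K^-$ and $K^+$. Whenever $s\in D$, $s\to s'\in Z$, and a location holds at $(s',\mathsf f)$, that location also holds at $(s'',\mathsf f)$ for some successor $s''\notin Z$ of $s$.

A *witness* for $\Phi$ is a delay structure, redundant for $\Phi$, such that exactly one of $K^-$ and $K^+$ satisfies $\Phi$.

**Lemma 3.3.** *The existence of a witness for $\Phi$ is decidable in time exponential in $|\Phi|$. If there is a witness, there is a finite one.*

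*Proof.* Treat $Z$ and $D$ as letters. Let each stage keep the budget in its location, and take its product with a fixed Büchi automaton for fairness. We obtain a system $\Phi^+$ of polynomial size with locations $(q,b)$, such that $(q,b)$ holds at $s$ in $K$ iff $q$ holds at $(s,b)$ in $K^+$. Finitary stages need no product and remain finitary. Define $\Phi^-$ similarly.

With these locations available, being a redundant delay structure is a condition of polynomial size on each state and its successors. One more stage enforces it at all reachable states. Now apply Proposition 2.3(2). ∎

**Lemma 3.4.** *Let $K$ be finite and redundant for $\Phi$. For all large $n$, the system $\Phi$ has the same value in $K^n$ as in $K^-$, and the same value in $K^{n,\infty}$ as in $K^+$.*

*Proof.* We treat $K^+$; the argument for $K^-$ is the same. Whenever a location holds at a state of $K^+$, fix an ultimately periodic fair accepting run that shows it. There is a bound on the number of visits to $D$ in any stretch of these runs inside $Z\times\{\mathsf f\}$. Let $n$ exceed it.

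We show, stage by stage, that replacing the finite budgets by $\mathsf f$ preserves types. This map sends paths of $K^{n,\infty}$ to fair paths, which gives one inclusion. Conversely, let $q$ hold at the image of $(s,b)$.

If $s\notin Z$ or $b=\infty$, lift the fixed run. Start each stretch inside $Z\times\{\mathsf f\}$ with budget $n$, and decrease the budget only when required.

Otherwise, follow the run with constant budget $b$ until it leaves $Z$ or is about to move from $D$ into $Z$. In the latter case, redundancy lets us leave $Z$ instead, reaching a state at which the next location holds. Once outside $Z$, we are in the previous case. If neither event occurs, the whole run lifts. ∎

Hence a delay-insensitive system has no witness. The converse is the subject of the next section.

## 4 From CTL\* to PDL

Consider a subformula $\exists\mathsf Gp$. If every state with a long $p$-path also had an infinite one, finite paths would suffice to evaluate it. We arrange this by attaching to the structure a copy of each long path and closing the copy into a loop. If each loop is closed between two positions that the formula cannot tell apart, the absence of witnesses ensures that the truth value does not change.

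The difficulty is that recognizing such positions requires the quantifier we want to remove. We therefore show first how to evaluate a system without knowing where the loops are closed.

### 4.1 Scaffolds and foldings

**Definition 4.1.** A *scaffold* is a Kripke structure whose states are divided into *ordinary* states and pairwise disjoint simple traces $x_0\cdots x_l$, called *chains*. The state $x_0$ is the *head* of the chain, and $x_1,\dots,x_l$ are *inner*. Ordinary states and heads are *outer*, and an edge into an outer state is an *exit*. We require the following.

1. The initial state is ordinary, and every state has an exit. The only edges into inner states are the edges $x_i\to x_{i+1}$ of the chains.
2. At least two inner states of each chain are marked as *checkpoints*.
3. The part $x_g\cdots x_h$ of a chain from its first to its last checkpoint has a *shadow*. This is a trace $\bar x_g\cdots\bar x_h$ of ordinary states such that $\bar x_i$ and $x_i$ have the same outer successors and the same letters of $AP$.

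An *$N$-scaffold* has $N$ checkpoints in each chain.

A scaffold may carry letters outside $AP$. In particular, letters identify the heads, the inner states, and the checkpoints.

A scaffold $G'$ *refines* $G$ if it comes with a map to $G$ that

- sends the initial state to the initial state, and ordinary states to ordinary states;
- sends each chain isomorphically onto a chain, and checkpoints to checkpoints;
- sends the outer successors of each state onto those of its image;
- preserves all letters of $G$ except the checkpoint mark.

We say that a state *lies over* its image.

**Definition 4.2.** A *folding* of $G$ is a structure obtained from some refinement of $G$ as follows. In each chain, choose two checkpoints $x_i,x_j$ with $i<j$, delete $x_j,\dots,x_l$, and add the *back edge* $x_{j-1}\to x_i$.

A folding of a refinement of $G$ is also a folding of $G$.

An operation $G\mapsto G'$ has *cost $c$* if, for every system $\Theta$ of depth $d$, some system of depth at most $d+c$ holds in $G$ exactly when $\Theta$ holds in $G'$. Costs add under composition.

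The following situation gives cost $c$. The states of $G'$ are copies $(x,a)$ of states of $G$, with $a$ in a fixed finite set, and the initial state is a fixed copy. The letters of $(x,a)$, and the edges $(x,a)\to(y,a')$ over an edge $x\to y$, are determined by $a$, $a'$, and finitely many properties of depth $c$ of $x$ and $y$. Indeed, each stage of $\Theta$ can then keep $a$ in its location.

One such operation is *thinning*. Suppose that the pairs of checkpoints of each chain are coloured from a fixed finite set, and that the colours are properties of depth 0 of the head. By Ramsey's theorem, if $N$ is large enough with respect to $N'$, each chain of an $N$-scaffold has $N'$ checkpoints all of whose pairs have the same colour. Thinning keeps the lexicographically first such set and records the colour on the states of the chain. It has cost 0, since the choice made at the head can be stored in the index $a$.

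### 4.2 Evaluating a system in all foldings at once

**Lemma 4.3.** *Let $\mathcal A$ be a Büchi automaton whose tests use only letters other than the checkpoint mark, and let $N'\ge3$. There are an $N$ and an operation that maps each $N$-scaffold $G$ to an $N'$-scaffold $G'$ refining it, with the following property. Each state $x$ of $G'$ is labelled by a set $R(x)$ of locations, and in every folding of $G'$, the locations that hold at a state over $x$ are exactly those of $R(x)$.*

*The operation has cost 1. It has cost 0 if $\mathcal A$ is finitary.*

*Proof.* Let $Q$ be the set of locations and let $m=|Q|+2$. We take $N$ large enough for the boundedly many thinnings below.

**Step 1: making the loops uniform.** Colour a pair of checkpoints $x_i,x_j$ by the profiles of $x_0\cdots x_i$, $x_0\cdots x_j$, and $x_i\cdots x_j$, and thin. In each chain, all traces from the head to a checkpoint now have one profile, and all traces between two checkpoints have one profile $e$.

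Let $\mathrm{Loop}(x_0)$ be the set of locations from which a run along the chain reaches a checkpoint in a location of $\mathrm{Acc}(e)$. In every folding:

- (L1) there is an accepting run from $(x_0,q)$ that stays in the chain iff $q\in\mathrm{Loop}(x_0)$;
- (L2) a trace inside a chain from the head to a state $x$ has the same profile as the direct one, which does not use the back edge.

**Step 2: levels.** Put the outer states, and the inner states before the first checkpoint, in *block* 0. Cut the rest of each chain into consecutive blocks $1,\dots,m$, each starting at a checkpoint and containing equally many checkpoints.

A *$k$-run* is a run in the scaffold that visits only the blocks $0,\dots,k$. It is *successful* if it is infinite and accepting, or ends in a pair $(y,q)$ where $y$ is a head and $q\in\mathrm{Loop}(y)$. For an outer state $x$, let $L_k(x)$ be the set of locations $q$ such that a successful $k$-run starts from $(x,q)$.

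We define sets $T_k(x)$, for outer $x$, by downward induction on $k$. Put $T_m=L_m$. Call a head $y$ *settled at $j$* if $T_j(y)=T_{j-1}(y)$. For $k<m$, put $q\in T_k(x)$ if either

- $q\in L_k(x)$, or
- a $k$-run, possibly with no steps, leads from $(x,q)$ to some $(y,q')$, where $y$ is a head settled at some $j\ge k+2$ and $q'\in T_{k+1}(y)$.

By concatenating runs, we get:

- (T1) if a $k$-run leads from $(x,q)$ to $(y,q')$, with $x,y$ outer and $q'\in T_k(y)$, then $q\in T_k(x)$. Consequently $T_0\subseteq T_1\subseteq\dots\subseteq T_m$.

Since $m=|Q|+2$, every head $y$ is settled at some $j\ge2$. Let $\mathrm{lev}(y)$ be the largest such $j$. Using runs with no steps, we get:

- (T2) $T_k(y)$ is the same set for all $k\le\mathrm{lev}(y)$.

The sets $L_k$ have depth 1. They have depth 0 if $\mathcal A$ is finitary, because a finite $k$-run can always be prolonged through exits. The sets $T_k$ and the levels are obtained from them by quantifying over finite paths only.

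**Step 3: layers.** We build a refinement $G_1$ with layers $1,\dots,m$. Layer $k$ contains a copy $(x,k)$ of every ordinary state, and a copy of every chain whose head has level at most $k$. This copy keeps only the checkpoints of block $k$. The initial state is taken in layer $m$.

An exit $x\to y$ gives an exit $(x,k)\to(y,k')$. Here $k'=k$ if $x$ is in a block below $k$, and $k'=k-1$ otherwise. However, if $y$ is a head whose level exceeds this value, then $k'=\mathrm{lev}(y)$. The heads $(y,\mathrm{lev}(y))$ are called *anchors*.

The shadow of $(x,k)$ is $(\bar x,k-1)$, which indeed has the same outer successors. We record layers, blocks, levels, and the sets $T_k$ as letters. Building $G_1$ has cost 1, or 0 if $\mathcal A$ is finitary.

*Claim.* In every folding of $G_1$, the set $H$ of locations that hold at an outer state over $(x,k)$ satisfies $T_{k-1}(x)\subseteq H\subseteq T_k(x)$.

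We prove the first inclusion by downward induction on $k$. Take a $(k-1)$-run showing that $q\in T_{k-1}(x)$, and follow it in the folding. It stays in layer $k$, and before the checkpoints, until it meets a head $y$ with $\mathrm{lev}(y)>k$. If it meets one, it is then over the anchor of $y$, in a location of $T_{k-1}(y)=T_{\mathrm{lev}(y)-1}(y)$, and the inductive hypothesis applies. If it meets none, it is successful, and it yields an accepting run, directly or by (L1).

For the second inclusion, take an accepting run in the folding. By (L1) and (L2), we can remove all uses of back edges. We obtain a run in $G_1$ with the same start, which is infinite and accepting, or ends at a head in a location of $\mathrm{Loop}$. In layer $k$, it visits only the blocks $0,\dots,k$.

Call an outer position $((x,k),q)$ of this run *good* if $q\in T_k(x)$. If the next outer position $((y,k'),q')$ is good, then so is this one. Indeed, $T_{k'}(y)\subseteq T_k(y)$ holds by (T1) if $k'\le k$, and by (T2) otherwise, since then $k'=\mathrm{lev}(y)$. The run between the two positions is a $k$-run, so (T1) applies.

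It remains to find one good position. If the run is finite, its last position is good. Otherwise, let $k$ be the highest layer visited infinitely often. From some outer position in layer $k$ onwards, the run is an accepting $k$-run, so that position is good. This proves the Claim.

**Step 4: the labels.** At an anchor $(y,k)$, the two bounds of the Claim coincide, and we put $R(y,k)=T_k(y)$. We treat the other states layer by layer, for $k=1,\dots,m$, using operations of cost 0.

In a chain of layer $k$, the exits from block $k$ lead to anchors or to layer $k-1$, where $R$ is already defined and correct. Colour a pair of checkpoints by the set $E$ of locations $q$ with the following property: some run starts in $q$ at the first checkpoint, takes an exit before reaching the second, and thereby arrives at a pair $(y,q')$ with $q'\in R(y)$. Thin the chains of layer $k$ to $N'$ checkpoints.

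In any folding, the path that starts over one of these checkpoints and stays in the chain consists of segments of profile $e$ and colour $E$. So the locations that hold there are those of $\mathrm{Acc}(e)$, together with those from which zero or more segments of profile $e$ lead into $E$. We let $R$ be this set at all the checkpoints of the chain.

Call the anchors, the states of lower layers, and these checkpoints *known*. For any other state $x$ of layer $k$, put $q\in R(x)$ iff some finite run from $(x,q)$ meets no known state before its end, and ends either

- at a known state $y$, in a location of $R(y)$, or
- at an outer state $(y,k)$, in a location of $T_{k-1}(y)$.

These finite runs are the same in the scaffold and in a folding, except that a last step into the deleted checkpoint $x_j$ becomes the back edge to $x_i$. Both checkpoints have the same label. Hence, by the Claim, every location in $R(x)$ holds over $x$.

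Conversely, consider an accepting run in a folding from a state over $x$. If it meets a known state, cut it at the first one. Otherwise it stays in layer $k$, meets no checkpoint, and takes no exit from block $k$. From its first outer state onwards it is thus an accepting $(k-1)$-run, and we cut it at that state. In both cases its first location is in $R(x)$. ∎

We can apply the lemma to the stages of a system in turn, reading the locations of earlier stages from the labels. The result is a refinement whose labels give the types in all its foldings. The total cost is the depth of the system.

### 4.3 Removing a non-finitary stage

Let $\Psi$ be a system of depth $d\ge1$. Let $\mathcal B$ be its first non-finitary stage, and call the stages before it *early*. For a Kripke structure $M$ and a number $N$, we define an $N$-scaffold $G(M)$ and a map $\pi:G(M)\to M$.

- The ordinary states are the states of $M$, with the same initial state, and $\pi$ is the identity on them.
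- Take any trace $u_0\cdots u_l$ of $M$ and any $N$ positive positions such that all the traces between two of them have the same $\mathcal B$-profile $e$. For each such choice there is a chain $x_0\cdots x_l$ with these checkpoints, and $\pi(x_i)=u_i$.
- There is an exit from $x$ to an outer state $y$ iff $\pi(x)\to\pi(y)$. The shadow of $x$ is $\pi(x)$.
- A state $x$ carries the letters of $\pi(x)$ and, as further letters, the early locations that hold at $\pi(x)$. Each checkpoint also carries a letter recording $\mathrm{Acc}(e)$.

**Lemma 4.4.** *For each $N$, the operation $M\mapsto G(M)$ has cost 0.*

*Proof.* We treat the stages of a system over $G(M)$ in order. Let $d'$ be the number of non-finitary stages treated so far. We maintain a finite set $\Gamma$ of properties of depth $d'$ of the states of $M$, and a deterministic finite automaton that reads chains backwards. At a state $x$, it reads the letters of $x$ and the values of $\Gamma$ at $\pi(x)$. Let $\delta(x)$ be its state after reading $x$.

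The invariant is that the locations treated so far are determined by $\Gamma$ at ordinary states, and by $\delta$ at the states of chains. Being a chain is a regular condition. So we may assume that $\delta(x)$ also gives the letters of $x$ and tells whether the part read is a whole chain.

Consider the next stage. Describe a path of $G(M)$ from an outer state by its projection to $M$, with the visits to chains delimited and annotated by $\delta$. An annotated path of $M$ is such a description iff each visit

- is finite and begins with the value of a whole chain;
- respects the transitions of the automaton;
- ends at a state $u$ with a value attained by some suitably labelled trace from $u$.

The last condition has depth $d'$. So one stage over $M$, finitary if the given stage is, can guess the annotation. It determines whether a location holds at the ordinary state $u$, and whether it holds at some outer successor of $u$. Add these properties to $\Gamma$.

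A location holds at a state of a chain iff some run from it follows the chain and then takes an exit to a state at which its current location holds. This is now a regular property of the rest of the chain, which restores the invariant. ∎

**Proposition 4.5.** *Let $\Phi$ and $\Psi$ be systems, with $\Psi$ of depth $d\ge1$. Suppose that no witness for $\Psi$ is redundant for $\Phi$. Then $\Psi$ is equivalent to a system of depth at most $d-1$.*

*Proof.* We regard a folding $X$ of $G(M)$ as a delay structure: $Z$ is the set of inner states, and $D$ is the set of sources of back edges. A path of $X^+$ is then fair iff it does not eventually stay in $Z\times\{\mathsf f\}$. So, on foldings, the systems $\Phi^+$ and $\Psi^+$ of Lemma 3.3 can be written without the letter $D$.

Obtain $\Theta$ from $\Psi^+$ by two changes. First, read the early locations from the letters. Second, replace the stage for $\mathcal B$ by a finitary one, in which $(q,b)$ holds at $x$ iff a finite run of $\mathcal B$ in $X^+$ leads from $((x,b),q)$ to some $((y,\infty),q')$ such that $y$ records a set $\mathrm{Acc}(e)$ containing $q'$. The system $\Theta$ has depth $d-1$ and does not depend on $N$.

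We extend $\pi$ to refinements and foldings. The *data* of a checkpoint $x$ are:

- the $\Phi$-type and the $\Psi$-type of $\pi(x)$ in $M$;
- for every stage of $\Phi$ and $\Psi$, the profile in $M$ of the projection of the chain up to $x$;
- the $\Theta$-type and the $\Phi^+$-type with which the shadow $\bar x$ will be labelled.

Let $N'\ge3$ exceed the number of possible data. Apply Lemma 4.3 to the stages of $\Theta$ and then to those of $\Phi^+$, with $N$ so large that $N'$ checkpoints remain in each chain. Let $G'$ be the scaffold obtained after the stages of $\Theta$, and let $G''$ be the final one.

All foldings of $G'$ give $\Theta$ the same value, which can be read from the label of the initial state. By Lemmas 4.3 and 4.4, there is a system $\Psi'$ of depth at most $d-1$ that holds in $M$ iff this value is true.

Fix $M$. Fold each chain of $G''$ at two checkpoints $x_i,x_j$ with equal data, and call the result $X$. The following claims concern both $\Phi$ and $\Psi$, unless one of them is named.

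*Claim 1. Each state $x$ has the same type in $X^-$ as $\pi(x)$ has in $M$.*

We argue stage by stage. A run of $M$ from $\pi(x)$ lifts to a fair run from $x$ through ordinary states.

Conversely, a fair run leaves every chain it enters. If it starts at an outer state, we can remove its back edges, because the traces from the head to $x_i$ and to $x_j$ have equal profiles. The result projects to an accepting run of $M$.

If it starts at an inner state, argue backwards from its first outer state. For every edge $x\to x'$, the state $\pi(x)$ has a successor with the type of $\pi(x')$. This successor is $\pi(x')$ itself or, for a back edge, $\pi(x_j)$. This proves Claim 1.

In particular, $x_i$ has the same type as an ordinary successor of $x_{j-1}$ over $\pi(x_j)$. So the redundancy condition holds in $X^-$.

*Claim 2. On $X$, the system $\Theta$ computes the $\Psi$-types of $X^+$.*

The early stages are finitary, so they have the same values in $X^+$ and $X^-$. By Claim 1, the letters give these values correctly. It remains to check the stage that replaces $\mathcal B$.

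A finite run of the stated kind extends to a fair accepting run that stays in the chain with budget $\infty$. Conversely, take a fair accepting run. If it eventually stays in a chain, it does so with budget $\infty$, and it visits $x_i$ in a location of $\mathrm{Acc}(e)$.

Otherwise it visits outer states infinitely often. Let it visit the outer state $y$ in location $q'$. Then $q'$ holds at $y$ in $X^-$, and hence at $\pi(y)$ in $M$. Take an accepting run from $q'$ along a path $\pi(y)u_0u_1\cdots$ of $M$. By Ramsey's theorem, there are infinitely many positive positions in $u_0u_1\cdots$ with the same profile $e$ between any two. At each of them, the run is in a location of $\mathrm{Acc}(e)$.

The first $N$ of these positions define a chain of $G(M)$, and $y$ has an exit to a chain over it. Entering that chain with budget $\infty$ and following it to the first of these positions gives the required finite run. This proves Claim 2.

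*Claim 3. If $x$ is on the loop $x_i\cdots x_{j-1}$, then $(x,\mathsf f)$ and $(\bar x,\mathsf f)$ have the same type in $X^+$.*

By Claim 2 and the equality of the data, $\bar x_i$ and $\bar x_j$ have the same type in $X^+$. We argue stage by stage. Every successor of $\bar x$ is an outer successor of $x$, which gives one inclusion.

Conversely, a fair accepting run from $(x,\mathsf f)$ leaves the chain after finitely many steps, and we use induction on their number. If the first step is an exit, it is also available from $\bar x$. Otherwise it leads to some $(x',\mathsf f)$, in a location that holds at $\bar x'$ by induction. The state $\bar x$ has a successor with the type of $\bar x'$, namely $\bar x'$ itself or, for the back edge, $\bar x_j$. This proves Claim 3.

In particular, $(x_i,\mathsf f)$ has the type of $\bar x_j$, which is an outer successor of $x_{j-1}$. So the redundancy condition holds in $X^+$ as well.

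Thus $X$ is redundant for both systems. By the hypothesis, it is not a witness for $\Psi$. Therefore
$$M\models\Psi\iff X^-\models\Psi\iff X^+\models\Psi\iff X\models\Theta\iff M\models\Psi'.\qquad∎$$

**Theorem 4.6.** *For a system $\Phi$, the following are equivalent: (i) $\Phi$ is equivalent to a system of depth 0; (ii) $\Phi$ is delay-insensitive; (iii) $\Phi$ has no witness.*

*Proof.* Lemma 3.1 shows that (i) implies (ii). Lemmas 3.3 and 3.4 show that (ii) implies (iii).

Assume (iii), and let $\Psi$ be an equivalent system of least depth. If this depth is positive, Proposition 4.5 gives a witness for $\Psi$ that is redundant for $\Phi$. Applying Lemma 3.3 to $\Psi$ extended with the stages of $\Phi$, we obtain a finite such witness $K$. The two systems agree on all the structures $K^n$ and $K^{n,\infty}$. By Lemma 3.4, they agree on $K^-$ and on $K^+$. So $K$ is a witness for $\Phi$, a contradiction. ∎

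## 5 From PDL to finitary CTL\*

The construction of Section 4 need not produce a finitary CTL\* formula. A chain and the trace it copies are parallel routes, and a formula can count modulo 2 by alternating between such routes, as in Potthoff's example [18]. We now show that this counting is never needed for a CTL\* property. We adapt the idea of an optimal partition from the theory of pointlike sets and separation for words [13, 17].

Fix a system $\Phi$ of depth 0, and let $H$ be the set of types realized in some structure. Write $h\leadsto h'$ if $q\in h$ for every transition from $q$ to $q'$ whose test is true in $h$ and whose target $q'$ is in $h'$. The types of a state and of any of its successors are related in this way.

A *thread* from $h_0$ is a sequence $h_0\leadsto\dots\leadsto h_m$ in $H$ with $m\ge1$. It *fulfils* a location $q$ if a run along it, with the tests evaluated in the types, leads from $q$ to the sink.

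Let $\mathcal F$ be a family of non-empty subsets of $H$, each consisting of types with the same letters. We use $\mathcal F$ as an alphabet. A thread $h_0\cdots h_m$ *fits* the word $B_1\cdots B_m$ if $h_i\in B_i$ for all $i\ge1$. A *task* is a triple $(A,h,q)$, where $A\in\mathcal F$, $h\in A$, and $q$ is a location in $h$.

**Definition 5.1.** The family $\mathcal F$ is *self-supporting* if the following holds for every task $(A,h,q)$ and every $k$. There are threads, one from each $g\in A$, that fit pairwise $\equiv_k$-equivalent words, and the thread from $h$ fulfils $q$.

A set of types is *mixed* if two of its members disagree on the output of $\Phi$.

**Lemma 5.2.** *If no self-supporting family has a mixed member, then $\Phi$ is expressible in finitary CTL\*.*

*Proof.* Let $\Delta\supseteq AP$ be a finite set of finitary CTL\* state formulas. The *colour* of a state is the set of formulas of $\Delta$ true at it. Let $A_c$ be the set of types of the states of colour $c$, in all structures. Let $\mathcal F_\Delta$ consist of the non-empty subsets of the sets $A_c$.

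This family can only shrink as $\Delta$ grows. So we can fix $\Delta$ such that $\mathcal F=\mathcal F_\Delta$ equals $\mathcal F_{\Delta'}$ for all finite $\Delta'\supseteq\Delta$. We show that $\mathcal F$ is self-supporting.

Fix a task $(A,h,q)$ and a number $k$. The *word* of a trace $x_0\cdots x_m$, for $m\ge1$, is $A_{c_1}\cdots A_{c_m}$, where $c_i$ is the colour of $x_i$. The types along the trace form a thread that fits this word. For each $\equiv_k$-class, finitary CTL\* can say that some trace from the current state has its word in that class. Add these formulas to $\Delta$ to obtain $\Delta'$.

Since $A\in\mathcal F_{\Delta'}$, there are states $x_g$ of type $g$, for $g\in A$, that agree on $\Delta'$. Some trace from $x_h$ fulfils $q$, and every $x_g$ has a trace with an $\equiv_k$-equivalent word. These traces give the required threads.

By the hypothesis, no $A_c$ is mixed. So $\Phi$ is equivalent to a Boolean combination of formulas of $\Delta$. ∎

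**Lemma 5.3.** *If a self-supporting family has a mixed member, then $\Phi$ is not expressible in CTL\*.*

*Proof.* For each $n$ we build a finite structure $U_n$. For every task $t=(A,h,q)$, choose threads $\theta_{t,g}$, for $g\in A$, and words that they fit, as in Definition 5.1 with $k=n$.

For each chosen thread $h_0\cdots h_m$ with word $B_1\cdots B_m$, create a path $y_1\to\dots\to y_m$ of new states. The state $y_i$ has the *tag* $(B_i,h_i)$ and the word $w(y_i)=B_i\cdots B_m$. For each $g\in A\in\mathcal F$, also create a *root* with tag $(A,g)$ and word $A$.

From every state with tag $(A,g)$, add an edge to the first state of the path for $\theta_{t,g}$, for every task $t$ with first component $A$. Call these edges *jumps*. A state with tag $(A,g)$ carries the letters of $g$. Every type contains a sink, so every state has a jump.

A state with tag $(A,g)$ has type $g$, as we see stage by stage. If $q\in g$, the thread for the task $(A,g,q)$ provides a run to the sink. Conversely, all edges respect $\leadsto$, so a run from $q$ to the sink implies $q\in g$.

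*Claim.* For each CTL\* state formula $\chi$ there is a $k\ge2$ such that, for $n\ge k$, any two states of $U_n$ with $\equiv_k$-equivalent words agree on $\chi$.

The proof is by induction on $\chi$. Letters and Boolean connectives are immediate. Let $\chi=\exists\psi$, and let $k_0$ work for the maximal state subformulas of $\psi$. Their values at $x$ are determined by the *shade* of $x$, that is, the $\equiv_{k_0}$-class of $w(x)$. Let $r$ be the quantifier rank of $\psi$, viewed as an FO sentence over these values.

Consider the following statement about a word: for some position, the shades of the suffixes starting up to that position form a sequence in a given $\equiv_r$-class, with a given last shade. This is an FO sentence, and there are finitely many such sentences. Let $k\ge k_0$ bound their ranks.

Let $w(x)\equiv_k w(x')$, and take an infinite path from $x$. Its jumps cut it into infinitely many finite pieces. By the choice of $k$, the first piece is matched by a jump-free trace from $x'$ with an $\equiv_r$-equivalent sequence of shades and the same last shade.

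The tags of the two last states have the same first component. So the next jump can be matched by a jump for the same task. The targets have $\equiv_n$-equivalent words, and we repeat the argument. We obtain an infinite path from $x'$ whose sequence of shades is $\equiv_r$-equivalent to that of the given path. This proves the Claim.

Let $g,g'\in A\in\mathcal F$ disagree on the output. The roots with tags $(A,g)$ and $(A,g')$ disagree on $\Phi$ in every $U_n$. They have the same word, so they agree on any given CTL\* formula when $n$ is large. ∎

The two lemmas, with Theorem 2.1 and Proposition 2.3, give the result of this section.

**Theorem 5.4.** *A property is expressible in both CTL\* and PDL if and only if it is expressible in finitary CTL\*.*

## 6 A characterization of the CTL\* properties expressible in HS

We can now put the pieces together.

**Theorem 6.1.** *For a CTL\* formula $\varphi$, the following are equivalent over finite Kripke structures, with HS interpreted under homogeneity:*

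1. *$\varphi$ is expressible in $\mathsf{HS_{st}}$;*
2. *$\varphi$ is expressible in $\mathsf{HS_{ct}}$;*
3. *$\varphi$ is expressible in finitary CTL\*;*
4. *$\varphi$ is expressible in PDL;*
5. *$\varphi$ is delay-insensitive.*

*Proof.* Items 1–3 are equivalent by Theorem 2.1 and Lemma 2.2. Items 3 and 4 are equivalent by Theorem 5.4, and items 4 and 5 by Theorem 4.6. ∎

**Theorem 6.2.** *Deciding the conditions of Theorem 6.1 is* **2EXPTIME**-*complete for CTL\* formulas and* **EXPTIME**-*complete for CTL formulas. When they hold, an equivalent HS formula can be computed.*

*Proof.* For the upper bounds, translate the formula into a system and test for a witness, using Proposition 2.3, Lemma 3.3, and Theorem 4.6. If there is no witness, enumerate finitary CTL\* formulas until an equivalent one is found, and apply Theorem 2.1.

For the lower bounds, recall that satisfiability is **2EXPTIME**-hard for CTL\* [19], and **EXPTIME**-hard for CTL by the argument of [11]. Given a state formula $\varphi$ and a fresh letter $p$, let
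$$\varphi'=\exists\mathsf X(\neg p\wedge\varphi)\wedge\exists\mathsf X\,\exists\mathsf Gp .$$
If $\varphi$ is unsatisfiable, then $\varphi'$ is equivalent to false.

Otherwise, take a finite model of $\varphi$ with initial state $t$. Add a new initial state $s_0$ and a state $z$, each with edges to $z$ and $t$. Let $p$ label only $z$, and let $Z=D=\{z\}$. Then $\varphi'$ fails in every $K^n$ and holds in every $K^{n,\infty}$. So $\varphi'$ is delay-insensitive iff $\varphi$ is unsatisfiable. ∎

**Corollary 6.3.** *Over unordered, finitely branching trees without leaves, a CTL\* formula is definable in FO with the ancestor order iff it is delay-insensitive. The complexity bounds of Theorem 6.2 apply.*

*Proof.* Over these trees, FO is equivalent to finitary CTL\* extended with the modalities "at least $k$ children satisfy", for $k\ge1$ [3] (see also [4, Section 3]). By Theorem 6.1 and the finite model property, a delay-insensitive formula is therefore FO-definable.

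Conversely, suppose that $\varphi$ is equivalent to such a formula, with all $k\le n$. Replacing every child in a tree by $n$ copies does not affect $\varphi$, and on the resulting trees the counting modalities mean "some child satisfies". So $\varphi$ is expressible in finitary CTL\*. ∎

**Corollary 6.4.** *It is decidable whether an ECTL\* formula, and in particular a PDL formula, is expressible in $\mathsf{HS_{st}}$ or, equivalently, in $\mathsf{HS_{ct}}$.*

*Proof.* By Theorem 2.1 and Lemma 2.2, both questions ask for an equivalent finitary CTL\* formula. If the system has a witness, the answer is negative. Otherwise, find an equivalent system of depth 0 by enumeration, and compute $H$. By Lemmas 5.2 and 5.3, it remains to check which of finitely many families are self-supporting.

The words fitted by the threads from a given type form a regular language, and so do those fitted by the threads that also fulfil a given location. Given finitely many regular languages, it is decidable whether, for every $k$, some $\equiv_k$-class meets them all. This is Henckell's theorem on aperiodic pointlike sets [13], in its language-theoretic form [1, 17]. ∎

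## 7 Conclusions and future work

We have determined which CTL\* properties can be expressed in homogeneous HS under its two branching semantics. They are the properties that do not distinguish long delays from infinite ones, and recognizing them has the same complexity as satisfiability. Neither the branching past of $\mathsf{HS_{st}}$ nor the modular counting of PDL enlarges this class.

Two quantitative questions remain open. Our proof gives no elementary bound on the size of the equivalent HS formula, although its existence is decided in doubly exponential time. For the same reason, we have no elementary bound for Corollary 6.4. It would also be interesting to extend Corollary 6.3 to CTL\* with counting, where attaching copies of paths can change the truth value of a formula.
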